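# Playing Table Games Uphill: Worst-Case Climbs and a Threshold for the Size of the Moves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can a player of the integer feasibility game avoid going uphill by using a richer set of moves? In this game, due to Wu and De Loera, one modifies an $l\times m\times h$ table, keeping its 1-margins, until a set of forbidden cells is empty. We study the *climb* of a play: the largest amount by which the sum of the forbidden entries exceeds its initial value. Let $h\ge2$ and $r=\min(l,m)$. For an absolute constant $\gamma$ and $r\ge\gamma h^5$, we construct winnable games in which every winning play climbs at least $h-2$, even if all moves with entries up to $(r/(\gamma h^3))^{h-1}$ are allowed.

We also prove matching upper bounds. Every winnable game can be won with climb at most $h-1$ using only quadratic Gröbner moves, and this is optimal for $r\ge170h^2$. Moves with entries up to $2h-1$ achieve climb $h-2$, and moves with entries up to $(2hr)^{h-1}$ need no climb. Thus, for fixed $h$ and large $r$, enlarging the action space saves at most one unit in the worst case until the entries of the moves reach order $r^{h-1}$.

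## 1 Introduction

Wu and De Loera (2022) recast the integer feasibility problem as a one-player game. The encoding of De Loera and Onn (2004) presents a rational polytope as a face of a 3-way axial transportation polytope. The player starts from any table with the right margins and tries to reach that face, that is, to empty the forbidden cells. The moves come from a Gröbner basis built from 2-way tables, following Hoşten and Sullivant (2002). Wu and De Loera train an agent on 2-way tables and allow it every move with entries in $\{-1,0,1\}$. They point to a trade-off between the action space and the efficiency of play, and name 3-way tables as the next stage. They also ask how to cut the search when a game has no solution.

The obvious measure of progress is the sum of the forbidden entries. A greedy player never lets it rise, and a pruned search lets it rise only by a set amount. In this paper we ask how far it *must* rise, and how the answer depends on the moves.

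One might expect the necessary rise to shrink gradually as the moves grow. Our main example shows that in the worst case it does not. For a fixed number $h\ge2$ of layers and sufficiently large $r=\min(l,m)$, the picture is as follows.

| Moves allowed | Worst-case climb |
|---|---|
| quadratic Gröbner moves | exactly $h-1$ |
| entries up to $K$, where $1\le K\le 2h-2$ | $h-2$ or $h-1$ |
| entries up to $K$, where $2h-1\le K\le (r/(\gamma h^3))^{h-1}$ | exactly $h-2$ |
| entries up to $K$, where $K\ge(2hr)^{h-1}$ | $0$ |

It is well known that large moves can be needed if one never leaves the feasible set (De Loera and Onn 2006). Rapallo and Yoshida (2010) study when small moves suffice in the presence of forbidden cells. Yoshida and Barnhill (2022) restore connectivity in a different model by allowing negative entries. Our example shows that moves of the largest order remain necessary even when the player may rise by $h-3$, although quadratic moves suffice once the player may rise by $h-1$. The climb is closely related to the depth of a local minimum in simulated annealing (Hajek 1988). We know of no earlier determination of it for these tables.

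Our upper bounds use necklace splitting (Stromquist and Woodall 1985; Alon 1987). The idea of cutting alternating cycles to meet side constraints comes from work on budgeted and colored matchings (Yuster 2012; Grandoni et al. 2014; Aprile and Di Summa 2026; Hogan, Scott, and Tsarev 2026). Those papers round a fractional matching to one integer matching, and the last has error $O(h^2)$ for $h$ colors. We need a whole path between two given tables, with the exact constant. We get it by combining necklace splitting with parking on a circle.

## 2 Basic notions: tables, moves and climbs

A *table* is an array in $\mathbb Z_{\ge0}^{l\times m\times h}$. We view it as a multiset of *units* $(i,j,k)$, each with a *row* $i$, a *column* $j$ and a *layer* $k$. Its *margins* count the units in each row, column and layer. Throughout, $h\ge2$ and $r=\min(l,m)$.

A *game* consists of an initial table $V$ and a set of *forbidden* cells. Its states are the tables with the same margins as $V$. The *weight* $w(T)$ is the number of units of $T$ in forbidden cells. A state of weight zero is *winning*, and the game is *winnable* if such a state exists.

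A *move* is an integer array with zero margins, and its *size* is the largest absolute value of an entry. A *swap* exchanges the rows of two units, or exchanges their columns. Swaps have size at most one. Up to sign, the nontrivial swaps are the quadratic elements of the Gröbner basis of Wu and De Loera. They connect any two tables with equal margins: list the units of both by layer, then permute the row labels and the column labels by transpositions.

A *play* is a sequence of states $V=T_0,T_1,\dots,T_n$, each obtained from the previous one by an allowed move. It is winning if $T_n$ is. Its *climb* is
$$\max_t w(T_t)-w(V).$$
For each winnable game, take the least climb of a winning play with moves of size at most $K$. Let $D_K(l,m,h)$ be the supremum of this number over all winnable games of the format. Define $D_{\rm sw}(l,m,h)$ in the same way with swaps only.

For $K\ge1$ we have $D_K\le D_{\rm sw}$. Both quantities are nondecreasing in $l,m,h$, since we may add rows, columns and layers with margin zero.

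**Theorem 1.** *There is an absolute constant $\gamma$ such that the following hold in every format with $h\ge2$.*

1. *If $r\ge\gamma h^5$ and $1\le K\le (r/(\gamma h^3))^{h-1}$, then $D_K\ge h-2$.*
2. *If $r\ge170h^2$, then $D_{\rm sw}\ge h-1$.*
3. *$D_{\rm sw}\le h-1$.*
4. *If $K\ge 2h-1$, then $D_K\le h-2$.*
5. *If $K\ge(2hr)^{h-1}$, then $D_K=0$.*

We prove parts 1 and 2 in Section 3, and the rest in Section 4. Part 5 is a standard application of the Steinitz lemma, as in Eisenbrand, Hunkenschröder, and Klein (2018). We include it because it shows that the exponent in part 1 is optimal for $h\ge3$.

In the De Loera–Onn encoding, $h-1$ is the number of equations in the system that is encoded, after coefficient reduction. Parts 2 and 3 therefore give an optimal rule for pruning by weight.

**Corollary 2.** *A game is winnable if and only if a winning state can be reached by swaps through states of weight at most $w(V)+h-1$. In formats with $r\ge170h^2$, this fails if $h-1$ is replaced by a smaller number.*

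## 3 Some Games Must Be Played Uphill

Put $d=h-1$. We first turn a linear system into a game in which each fractional variable costs a unit of weight. The construction is the cycle gadget of De Loera and Onn (2004), with the coefficients spread evenly around the cycles. The even spacing lets us control non-winning states as well.

**Lemma 3.** *Let $A$ be an integer $d\times h$ matrix with columns indexed $0,\dots,d$. Suppose each column has at most four nonzero entries, all of absolute value at most the integer $M$. Suppose the integer kernel of $A$ is $\mathbb Zv$ with $v>0$. Then there are a winnable game of format $5Mh\times5Mh\times h$ with $w(V)=1$, and a map $x$ from its states to $\mathbb R^h$, such that:*

1. *$x(V)=(1/(5M),0,\dots,0)$, and $x(T)=v$ for every winning state $T$;*
2. *at most $w(T)$ coordinates of $x(T)$ are not integers;*
3. *$\|Ax(T)\|_1\le17\,w(T)$;*
4. *a move of size $K$ changes each coordinate of $x$ by at most $K$, and a swap changes it by at most $2/(5M)$.*

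The proof is in the Appendix.

A play of low weight must follow the segment from $0$ to $v$. We want a long stretch of that segment near which no two coordinates can be integers at once. For a small illustration, take
$$2x_0-6x_1+5x_2=0,\qquad 3x_0+x_1-9x_2=0,\qquad v=(49,33,20).$$
The numbers $2v_0,3v_1,5v_2$ are $98,99,100$. At the point $\tau v$, the numbers $2x_0,3x_1,5x_2$ therefore differ from one another by $\tau$ or $2\tau$. For $0<\tau<1/2$, at most one coordinate is an integer. The Chinese remainder theorem gives such a system in every dimension.

**Theorem 4.** *Let $a_0,\dots,a_d\ge2$ be pairwise coprime, with maximum $a$. There is a winnable game of format $680h^3a\times680h^3a\times h$, with $w(V)=1$, in which every winning play by moves of size at most $\frac12a_0a_1\cdots a_{d-1}$ visits a state of weight at least $h-1$.*

*Proof.* Let $\Pi=a_0\cdots a_d$. We choose integers $b_j$ with $b_j\Pi/a_j\equiv1\pmod{a_j}$, and write $\sigma_i=\sum_{j\le i}b_j/a_j$. Modulo $a_j$, the integer $\Pi\sigma_i$ is $1$ if $j\le i$ and $0$ otherwise. In particular $\Pi\sigma_d\equiv1\pmod \Pi$. Choosing the representatives $b_0,b_1,\dots$ in turn, we can arrange that
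$$1\le\sigma_i<2\quad(0\le i<d),\qquad \sigma_d=1/\Pi .$$
Then $|b_j|<2a_j$ for all $j$.

Let $B=68d^2$, and let $A$ be $B$ times the matrix of the system
$$a_{j-1}x_{j-1}-2a_jx_j+a_{j+1}x_{j+1}=0\quad(1\le j<d),\qquad \sum_{j=0}^d b_jx_j=0.$$
Put $S=\sigma_0+\dots+\sigma_{d-1}\ge d$. Since $\Pi S\equiv d-j\pmod{a_j}$, the numbers
$$v_j=\frac{\Pi S-(d-j)}{a_j}$$
are positive integers. Also $v_d\ge d\,a_0\cdots a_{d-1}$.

For $x\in\mathbb R^h$ set $u_j=a_jx_j-a_{j-1}x_{j-1}$ for $1\le j\le d$, and $\tau=x_d/v_d$. Summation by parts in the last equation gives
$$(Ax)_j=B(u_{j+1}-u_j)\quad(j<d),\qquad (Ax)_d=B\sum_{j=1}^d\sigma_{j-1}(\tau-u_j).$$
So $\tau$ is within $|(Ax)_d|/B$ of a weighted mean of the $u_j$, and any two of the $u_j$ differ by at most $\sum_{k<d}|(Ax)_k|/B$. Hence
$$|u_j-\tau|\le\|Ax\|_1/B\qquad(1\le j\le d).\tag{1}$$

At $x=v$ we have $u_1=\dots=u_d=\tau=1$, so $Av=0$. By (1), every kernel vector equals $\tau v$ with $\tau=u_1$. Thus the integer kernel is $\mathbb Zv$. Apply Lemma 3 with $M=2Ba$, noting that $5Mh\le680h^3a$.

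During a winning play, $\tau$ goes from $0$ to $1$ in steps of at most $1/(2d)$. Some state $T$ therefore has
$$\frac1{4d}\le\tau\le\frac3{4d}.$$
Suppose that $w(T)<d$. Then (1) gives $|u_j-\tau|<17d/B=1/(4d)$, so $0<u_j<1/d$ for every $j$. It follows that
$$0<a_jx_j-a_ix_i<1\qquad\text{whenever } i<j.$$
At most one of the $d+1$ coordinates of $x(T)$ can then be an integer. Lemma 3 gives $w(T)\ge d$, a contradiction. ∎

*Proof of Theorem 1, part 1.* Let $z=r/(680h^3)$. If $\gamma$ is large enough and $r\ge\gamma h^5$, the prime number theorem gives at least $\sqrt z\ge h$ primes in $(z/2,z]$. Use $h$ of them in Theorem 4. Then $\frac12a_0\cdots a_{d-1}\ge(z/4)^d$, which is at least $K$ when $\gamma\ge2720$. ∎

*Proof of Theorem 1, part 2.* Apply Lemma 3 to the equations $M(x_j-x_{j-1})=0$ for $1\le j\le d$, with $M=34h$ and $v=(1,\dots,1)$. A winning play by swaps visits a state $T$ with $|x_0-\frac12|\le1/(5M)$. If $w(T)\le h-1$, then for every $j$,
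$$\left|x_j-\tfrac12\right|\le\frac{17(h-1)+1/5}{M}<\frac12 .$$
No coordinate is an integer, so $w(T)\ge h$, a contradiction. ∎

These examples have many more rows than layers. For cubes we get the right order of climb, even against exponentially large moves.

**Theorem 5.** *Let $n\ge30$, $d=\lfloor n/15\rfloor-1$ and $1\le K\le3^{\lfloor d/2\rfloor}$. Then*
$$d/53-1\le D_K(n,n,n)\le n-1.$$

*Proof.* The upper bound follows from Theorem 1, part 3. For the lower bound, apply Lemma 3 with $d+1$ layers to the equations $3x_{j-1}-x_j=0$, with $M=3$ and $v_j=3^j$. A winning play visits a state $T$ with $|x_d-3^d/2|\le K/2$.

Put $\eta_j=x_j-3^{j-d}x_d$. Then $\eta_d=0$ and $3\eta_{j-1}=\eta_j+(Ax)_j$, so $2\sum_j|\eta_j|\le17w(T)$. For $0\le j<\lceil d/2\rceil$, the number $3^{j-d}x_d$ is within $1/6$ of the half-integer $3^j/2$. For each such $j$, either $x_j$ is not an integer or $|\eta_j|\ge1/3$. Hence $d/2\le w(T)+\frac{51}2w(T)$. ∎

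## 4 Winning with a Small Climb

Fix a game with $w(V)\ge1$ and a winning state $W$. Let $Z$ be the entrywise minimum of $V$ and $W$. Call the units of $V-Z$ *old* and those of $W-Z$ *new*. Let $N$ be the number of each kind. Neither $Z$ nor the new units use forbidden cells.

Regard an old unit as an arc from its row to its column, and a new unit as an arc from its column to its row. Every vertex has equal in-degree and out-degree. So the arcs split into simple directed cycles $C_1,\dots,C_R$, possibly of length two. Each cycle has at most one unit in any cell. Number the cycles so that $C_1$ contains a forbidden old unit $e_0$.

### 4.1 Switching Parts of Cycles

A *port* is a pair consisting of one of these cycles and a vertex on it. Let $\Omega$ be the set of the $2N$ ports. We identify subsets of $\Omega$ with their indicator vectors.

Each port $p$ lies on one old and one new unit of its cycle, say in layers $k^-(p)$ and $k^+(p)$. Define
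$$\mu(y)=\sum_{p\in\Omega}y_p\,(\mathbf e_{k^+(p)}-\mathbf e_{k^-(p)})\in\mathbb R^h\qquad(y\in\mathbb R^\Omega).$$
The coordinates of $\mu(y)$ sum to zero. Moreover $\mu(\Omega)=0$ and $\|\mu(y)\|_1\le2\|y\|_1$.

Given $J\subseteq\Omega$, let the ports in $J$ *select* their new unit and the other ports select their old unit. Let $P(J)$ be the set of units other than $e_0$ that are selected by both of their ports. The *deficiency* of $J$ is
$$\delta(J)=N-|P(J)|.$$
Call $J$ *balanced* if $\mu(J)=0$, and *admissible* if $\mu_k(J)\le1$ for all $k$. Let $\mathcal T(J)$ be the set of states $T\ge Z+P(J)$. Then $V\in\mathcal T(\emptyset)$ and $\mathcal T(\Omega)=\{W\}$.

**Lemma 6.** *If $J$ is admissible, then $\mathcal T(J)$ is nonempty and connected by swaps, and its states have weight at most $w(V)-1+\delta(J)$. If admissible sets $J,J'$ differ in one port, then $\mathcal T(J)\cup\mathcal T(J')$ is connected by swaps.*

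We will find suitable sets by rounding. Fix $\varepsilon=1/(8N)$. For $y\in[0,1]^\Omega$, let $\kappa_J(y)$ be the least of the numbers $y_p$ for $p\in J$ and $1-y_p$ for $p\notin J$. We call $J$ a *rounding* of $y$ if $\kappa_J(y)>\varepsilon$. This is an open condition on $y$.

**Lemma 7.** *If $\|\mu(y)\|_1<1/2$, then $y$ has a balanced rounding. Any two balanced roundings of $y$ are joined by a sequence of admissible roundings of $y$ that changes one port at a time.*

Both lemmas are proved in the Appendix. To bound the deficiency of all roundings at once, we use the continuous function
$$\tilde\delta(y)=\max_{J\subseteq\Omega}\ \min\{\delta(J),\,N\kappa_J(y)/\varepsilon\}.$$
Since $0\le\delta(J)\le N$, every rounding $J$ of $y$ satisfies
$$\delta(J)\le\tilde\delta(y)\le\max\{\delta(J'):\kappa_{J'}(y)>0\}.\tag{2}$$

### 4.2 Splitting Necklaces by Parking

Let $q$ be an odd prime, and let $E_s$ be the join of $s+1$ copies of $\mathbb Z_q$. This is the usual space of necklace splittings (Alon 1987). A point $\phi\in E_s$ cuts an interval into $s+1$ consecutive pieces and labels the nonempty ones with elements of $\mathbb Z_q$. Adding one to all labels gives the point $\phi+1$.

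Call a family of continuous maps $f^g(\phi,\cdot)$, $g\in\mathbb Z_q$, *equivariant* if $f^{g+1}(\phi+1,\cdot)=f^g(\phi,\cdot)$.

**Lemma 8.** *For every $s\ge1$ there is an equivariant family $y^g:E_s\times[0,1]^R\to[0,1]^\Omega$ with the following properties at every point $(\phi,\lambda)$.*

1. *For each port $p$ of $C_c$ we have $|\sum_gy^g_p-q\lambda_c|\le1$. If $\lambda_c\in\{0,1\}$, then $y_p^g=\lambda_c$ for all $g$.*
2. *$\sum_g\tilde\delta(y^g)\le s+R+q(1-\lambda_1)$.*

In the second property, each cut costs one unit in total over all $g$. The number $R$ of cycles becomes negligible after division by a large $q$. These two facts produce the exact constants.

We also need a parametrized Borsuk–Ulam theorem. Statements of this kind are standard. Compare Dold (1983) for the unparametrized theorem, and Schick et al. (2011) for a parametrized antipodal version.

**Lemma 9.** *Let $n\ge1$, $s=(q-1)n$ and $t_0<t_1$. Let $f^g:E_s\times[t_0,t_1]\to\mathbb R^n$ be an equivariant family. The set where all the $f^g$ agree has a connected subset that meets both $t=t_0$ and $t=t_1$.*

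The proofs of Lemmas 8 and 9 are in the Appendix.

### 4.3 Three Ways to Win

*Proof of Theorem 1, part 3.* Consider the swap graph on the states of weight at most $w(V)+h-1$. If $J$ is admissible and $\delta(J)\le h$, then by Lemma 6 the set $\mathcal T(J)$ lies in one component of this graph. Call that component $[J]$. We must show that $[\emptyset]=[\Omega]$.

Take $t_0=1/(8N)$, a prime $q>8NR$, and $s=(q-1)h$. Use Lemma 8 with $\lambda=(t,\dots,t)$ for $t_0\le t\le1$. Apply Lemma 9 to
$$f^g=\big(\mu_1(y^g),\dots,\mu_{h-1}(y^g),\tilde\delta(y^g)\big),$$
and let $\Gamma$ be the resulting connected set.

On $\Gamma$ the vectors $\mu(y^g)$ all agree, because their coordinates sum to zero. Therefore
$$\|\mu(y^g)\|_1=\frac1q\Big\|\mu\Big(\sum_{g'}y^{g'}-qt\mathbf 1\Big)\Big\|_1\le\frac{4N}q<\frac12.\tag{3}$$
The numbers $\tilde\delta(y^g)$ also agree. Since $qt>R$,
$$\tilde\delta(y^g)\le\frac{(q-1)h+R+q(1-t)}{q}<h+1.$$
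Deficiencies are integers, so by (2) every rounding of $y^g$ has deficiency at most $h$. By Lemmas 6 and 7, $y^g$ has balanced roundings, and they all determine the same component.

For fixed $g$, this component is a locally constant function on $\Gamma$, since a rounding remains a rounding at nearby points. It is therefore constant on $\Gamma$.

Choose a point of $\Gamma$ with $t=t_0$. By Lemma 8, some $g$ satisfies $\|y^g\|_1\le2N(t_0+1/q)\le1/2$ there. So $\emptyset$ is a balanced rounding of that $y^g$. At a point of $\Gamma$ with $t=1$ we have $y^g=\mathbf 1$, which has the balanced rounding $\Omega$. Hence $[\emptyset]=[\Omega]$. ∎

With larger moves we can jump between separately chosen states. We then no longer need to equalize $\tilde\delta$, and this saves one unit.

*Proof of Theorem 1, part 4.* Identify each cycle with its set of ports, and consider the polytope
$$\Lambda=\Big\{\lambda\in[0,1]^R:\sum_c\lambda_c\,\mu(C_c)=0\Big\}.$$
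Both $\mathbf 0$ and $\mathbf 1$ are vertices. Starting from $\mathbf 0$, follow edges that increase $\lambda_1$ until $\lambda_1=1$. Then follow edges of that face to $\mathbf 1$. Every vertex after the first has $\lambda_1>0$.

For each such vertex $\lambda$, take a prime $q>\max(8N,R/\lambda_1)$ and $s=(q-1)(h-1)$. Apply Lemma 9 to the maps $(\mu_1(y^g),\dots,\mu_{h-1}(y^g))$, taken to be independent of $t$. We get a point $\phi$ at which all $\mu(y^g)$ agree. As in (3), Lemma 8 and the equation defining $\Lambda$ give $\|\mu(y^g)\|_1<1/2$. By averaging, some $g$ satisfies
$$\tilde\delta(y^g)\le\frac{(q-1)(h-1)+R+q(1-\lambda_1)}q<h.$$

Let $J_\lambda$ be a balanced rounding of this $y^g$, and choose $T_\lambda\in\mathcal T(J_\lambda)$. Then $\delta(J_\lambda)\le h-1$, so $w(T_\lambda)\le w(V)+h-2$. The set $J_\lambda$ contains all ports of $C_c$ if $\lambda_c=1$, and none if $\lambda_c=0$. In particular $T_{\mathbf 1}=W$. For the first vertex, take $T_{\mathbf 0}=V$ and $J_{\mathbf 0}=\emptyset$, which has deficiency $1\le h-1$.

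Let $\lambda,\lambda'$ be consecutive vertices. The equations of $\Lambda$ have rank at most $h-1$, so the midpoint of an edge has at most $h$ fractional coordinates. Hence $P(J_\lambda)$ and $P(J_{\lambda'})$ differ on at most $h$ cycles, and so by at most $h$ in any cell. Each of the two states has at most $h-1$ units beyond $Z$ and its set $P(J)$. The move $T_{\lambda'}-T_\lambda$ therefore has size at most $2h-1$. ∎

*Proof of Theorem 1, part 5.* We use the Steinitz lemma in the form of Grinberg and Sevast'yanov (1980): in any norm on $\mathbb R^d$, vectors of norm at most one with sum zero can be ordered so that every partial sum has norm at most $d$.

The first $h-1$ coordinates of $\frac12\mu(C_c)$ form an integer vector with entries in $[-r,r]$, and these vectors sum to zero. Partition the cycles into minimal nonempty zero-sum families, and take the family containing $C_1$. In a Steinitz order, its nonempty partial sums have maximum norm at most $(h-1)r$. They are distinct by minimality. So the family has at most $(2(h-1)r+1)^{h-1}\le(2hr)^{h-1}$ cycles.

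Replacing old units by new ones on these cycles is a move of size at most $K$, and it strictly lowers the weight. Repeat from the resulting state. ∎

## 5 Conclusions and Future Work

We determined how much a larger action space can reduce the worst-case climb when the tables have many more rows and columns than layers. For fixed $h$, quadratic moves are within one unit of the best possible until the allowed entries reach order $r^{h-1}$. In particular, for $h\ge3$ and large $r$, a policy with $\{-1,0,1\}$ moves that never increases the weight fails on some winnable games, however it is trained.

Three matters remain open. For $1\le K\le2h-2$, which includes the $\{-1,0,1\}$ moves, we have not decided whether the climb in large formats is $h-2$ or $h-1$. Our two bounds on the threshold for the move size differ by a factor depending on $h$. Finally, our upper bounds start from a winning table, so they justify pruning the search but do not give an efficient strategy.

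## Appendix

### A.1 Proof of Lemma 3

**The cells.** Let $\rho=5M$. For each $j=0,\dots,d$, take a block of $\rho$ rows and $\rho$ columns, both numbered $1,\dots,\rho$ cyclically. For each index $s$ the block has two allowed cells. The *diagonal* cell is in row $s$ and column $s$. The *shifted* cell is in row $s$ and column $s+1$. All other cells are forbidden.

The allowed cells lie in layer $h$, with the following exceptions. Suppose $A_{kj}$ is the $\nu$-th nonzero entry of column $j$, so $1\le\nu\le4$. For every $u\in\{1,\dots,M\}$ with
$$\lfloor u|A_{kj}|/M\rfloor>\lfloor(u-1)|A_{kj}|/M\rfloor,$$
put one cell of block $j$ with index $5(u-1)+1+\nu$ in layer $k$. Use the shifted cell if $A_{kj}>0$ and the diagonal cell otherwise. This puts exactly $|A_{kj}|$ cells of the block in layer $k$. The cells of index $1$ stay in layer $h$.

**The initial table.** Let $V_0$ have $v_j$ units in each diagonal cell of block $j$. Let $W_0$ have $v_j$ units in each shifted cell of block $j$. Their margins agree because $Av=0$.

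In $V_0$, take one unit from each of the diagonal cells $1$ and $2$ of block $0$, and exchange their columns. This creates one forbidden unit and one unit $\hat e$ in the shifted cell $1$. Delete $\hat e$ to obtain $V$. Then $w(V)=1$, and $W_0-\hat e$ is a winning state.

For a state $T$, the table $\hat T=T+\hat e$ has the margins of $V_0$. Define $x_j(T)$ to be the mean entry of $\hat T$ over the shifted cells of block $j$. Property 4 and the value of $x(V)$ are immediate.

**Property 2.** Let $w_j$ be the number of forbidden units in the rows of block $j$, so $\sum_jw_j=w(T)$. The rows and the columns of the block have the same total margin and contain the same allowed cells. So its columns also contain $w_j$ forbidden units.

Put $\xi_e=\hat T_e$ on shifted cells and $\xi_e=v_j-\hat T_e$ on diagonal cells. List the cells cyclically as diagonal $1$, shifted $1$, diagonal $2$, and so on. Consecutive cells share a row or a column, and their values of $\xi$ differ by the number of forbidden units in it. Thus $\xi$ has total variation $2w_j$ around the block. If $w_j=0$, then $\xi$ is constant and $x_j$ is an integer in $[0,v_j]$.

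**Property 3.** Fix a layer $k\le d$. Let $\chi_e$ be $1$ on the shifted cells in layer $k$, $-1$ on the diagonal cells in layer $k$, and $0$ on the other allowed cells. Comparing the layer sums of $\hat T$ and $V_0$ gives
$$\sum_e\chi_e\xi_e=-w^{(k)},$$
where $w^{(k)}$ is the number of forbidden units in layer $k$.

In block $j$, let $\eta_e=\chi_e-A_{kj}/\rho$ on shifted cells and $\eta_e=\chi_e$ on diagonal cells. The sum of $\eta$ over the indices $1,\dots,5u$ is
$$\pm\big(\lfloor u|A_{kj}|/M\rfloor-u|A_{kj}|/M\big).$$
Within the next five indices, the partial sum moves away from this value by at most one. So all partial sums have absolute value at most two, and the total is zero. Summation by parts gives
$$\Big|\sum_{e\text{ in block }j}\chi_e\xi_e-A_{kj}x_j\Big|=\Big|\sum_{e\text{ in block }j}\eta_e\xi_e\Big|\le4w_j.$$
The left side vanishes if $A_{kj}=0$. Summing over $j$ and $k$ gives $\|Ax\|_1\le16w(T)+w(T)$.

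**Property 1.** If $T$ is winning, then $x(T)$ is an integer kernel vector by properties 2 and 3. The unit $\hat e$ forces $1\le x_0\le v_0$. Hence $x(T)=v$. ∎

### A.2 Proofs of Lemmas 6 and 7

*Proof of Lemma 6.* Each port lies on at most one unit of $P(J)$. The number of ports at a row or column equals the number of old units in it. So the row and column sums of $Z+P(J)$ are at most those of $V$.

Suppose layer $k$ contains $N_k$ old units. Then exactly $2N_k+\mu_k(J)\le2N_k+1$ ports select a unit in that layer. Each unit of $P(J)$ is selected twice, so $P(J)$ has at most $N_k$ units there.

The remaining margins are therefore nonnegative, with total $\delta(J)$ in each direction. The set $\mathcal T(J)$ consists of $Z+P(J)$ plus an arbitrary table with these remaining margins. It is nonempty and connected by swaps. Since $e_0\notin P(J)$, we have $w(Z+P(J))\le w(V)-1$, which gives the weight bound.

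Now let $J,J'$ differ at the port $p$. If one of $P(J),P(J')$ contains the other, the two sets of states intersect. Otherwise $P(J')=P(J)-e+f$, where $e,f$ are the two units at $p$. By symmetry, assume they share a row, say $e=(i,j,k)$ and $f=(i,j',k')$.

The other port of $f$ selects $f$ under $J$ as well, so it lies on no unit of $P(J)$. Hence column $j'$ has positive remaining margin for $J$. If $k'\ne k$, then so does layer $k'$, because $Z+P(J')$ respects the margins.

Choose a state in $\mathcal T(J)$ in which one of the $\delta(J)$ additional units, say $e'$, lies in column $j'$. If $k'\ne k$, require also that $e'$ lies in layer $k'$. Exchange the rows of $e,e'$ if $k'\ne k$, and exchange their columns otherwise. This produces $f$, and the resulting state belongs to $\mathcal T(J')$. ∎

*Proof of Lemma 7.* Obtain $y'$ from $y$ by replacing coordinates at most $\varepsilon$ by $0$, and coordinates at least $1-\varepsilon$ by $1$. Then $\|y-y'\|_1\le1/4$, so $\|\mu(y')\|_1<1$.

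Consider the polytope of points $z\in[0,1]^\Omega$ that agree with $y'$ on its integer coordinates and satisfy
$$\lfloor\mu_k(y')\rfloor\le\mu_k(z)\le\lceil\mu_k(y')\rceil\qquad(1\le k\le h).$$
The matrix of $\mu$ is the incidence matrix of a directed graph, so it is totally unimodular. The vertices of the polytope are therefore integral, and they are roundings of $y$. No $\mu_k$ changes sign on the polytope, so $\|\mu(z)\|_1$ is linear there. It is less than one at $y'$, hence at some vertex. That vertex is balanced.

Let $J,J'$ be balanced roundings. Changing a port of $J\triangle J'$ adds a vector $\mathbf e_{k'}-\mathbf e_k$ to $\mu$, which we regard as an arc or loop from $k$ to $k'$. These vectors sum to zero, so the arcs split into directed cycles. Change the ports one such cycle at a time, in cyclic order. At every stage, $\mu$ is zero or a difference of two unit vectors, so the set is admissible. It agrees at each port with $J$ or $J'$, so it is a rounding of $y$. ∎

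### A.3 Proof of Lemma 8

**Parking.** We use Pollak's circular parking rule (see Foata and Riordan 1974). At most $q$ cars arrive at the spots $\mathbb Z_q$. Each takes the first free spot at or after its preferred spot, in cyclic order.

The occupied set does not depend on the order of arrival. To see this, consider two consecutive cars. If their first free spots differ, each gets its own in either order. If those spots coincide, the cars take that spot and the next free one. Consequently, adding or removing one car changes the occupied set by one spot. The rule also commutes with rotation of $\mathbb Z_q$.

**The maps.** Represent each cycle $C_c$ by a circle $[0,1)$, divided into equal arcs $I_p$, one for each port in cyclic order. On $C_1$, let the point $0$ separate the two ports of $e_0$. Regard $\phi\in E_s$ as a step function $[0,R)\to\mathbb Z_q$ with at most $s$ jumps.

At the point $\theta$ of circle $c$, park one car for each integer $i\ge0$ with $i+\theta<q\lambda_c$. Its preferred spot is
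$$\phi\big(c-1+(i+\theta)/q\big).$$
Let $O_g$ be the set of points, on all the circles, at which spot $g$ is occupied. Put
$$y^g_p=|O_g\cap I_p|/|I_p|.$$

A small change in $(\phi,\lambda)$ alters the cars only on a set of points of small measure. So the maps are continuous, and they are equivariant. The number of cars at $\theta$ is $\lceil q\lambda_c-\theta\rceil$. This is at most $q$ and within one of $q\lambda_c$. It equals $0$ if $\lambda_c=0$, and $q$ if $\lambda_c=1$. Property 1 follows.

**Counting changes.** Let $\beta_g$ be the number of times membership in $O_g$ changes around the circles, ignoring isolated points. The jumps of $\phi$ cut the intervals $[c-1,c-1+\lambda_c)$ into at most $s+R$ pieces in all.

Wind each piece around its circle by $u\mapsto qu\bmod1$. The piece supplies one car at $\theta$ for each time it covers $\theta$, always with the same preference. This count changes only at the images of its two endpoints, by one for each endpoint. So there are at most $2(s+R)$ additions and removals of cars. Where several occur at one point, perform the removals first. We obtain
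$$\sum_g\beta_g\le2(s+R).\tag{4}$$

**The deficiency.** Let $J\subseteq\Omega$. A unit with exactly one port in $J$ is selected exactly once, and every other unit is selected twice or not at all. There are $2N$ selections. So if membership in $J$ changes $\beta$ times around the cycles, exactly $N-\beta/2$ units are selected twice. The unit $e_0$ is among them precisely when neither of its ports is in $J$.

It follows that $2\delta(J)$ is the number of changes of membership after we insert, between the two ports of $e_0$, a dummy port that belongs to $J$.

Suppose $\kappa_J(y^g)>0$. In the interior of each $I_p$, choose a point off the boundary of $O_g$ that lies in $O_g$ exactly when $p\in J$. This shows that $\beta\le\beta_g$, and hence $2\delta(J)\le\beta_g+2$. If $O_g$ contains all points just to the right of $0$ on $C_1$, one of them can represent the dummy port. In that case $2\delta(J)\le\beta_g$.

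There are $\lceil q\lambda_1\rceil$ cars just to the right of $0$ on $C_1$, so the stronger bound holds for at least $q\lambda_1$ values of $g$. Property 2 now follows from (2) and (4). ∎

### A.4 Proof of Lemma 9

All cohomology has coefficients in $\mathbb F_q$. Let $U\subset\mathbb R^{\mathbb Z_q}$ be the subspace of vectors with sum zero, with $\mathbb Z_q$ acting by cyclic shifts. Subtracting the mean from $(f^g)_g$ gives an equivariant map to $U^n$. This is a section of an oriented vector bundle of rank $s$ over
$$Y=(E_s/\mathbb Z_q)\times[t_0,t_1].$$

The Euler class of this bundle is nonzero. Indeed, $U\cong L\oplus L^{\otimes2}\oplus\dots\oplus L^{\otimes(q-1)/2}$, where $L$ is the standard complex character. The Euler class of $U^n$ in $H^s(B\mathbb Z_q)$ is therefore
$$\big(((q-1)/2)!\big)^n\,c_1(L)^{s/2}\ne0.$$
The action on $E_s$ is free and $E_s$ is $(s-1)$-connected. So $H^s(B\mathbb Z_q)\to H^s(E_s/\mathbb Z_q)$ is injective.

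Let $X\subseteq E_s\times[t_0,t_1]$ be the compact set where all the $f^g$ agree. Suppose no component of $X$ meets both ends. Components and quasi-components of a compact Hausdorff space coincide, so $X$ splits into disjoint compact sets $X_0,X_1$, where $X_i$ contains all points of $X$ with $t=t_i$. Replace $X_0$ by the intersection of its translates, and $X_1$ by the complement of that intersection in $X$. Both sets are now invariant. Let $Y_0,Y_1$ be their disjoint images in $Y$.

The section has no zeros outside $Y_0\cup Y_1$. Hence the Euler class comes from
$$H^s\big(Y,Y\setminus(Y_0\cup Y_1)\big)\cong H^s(Y,Y\setminus Y_0)\oplus H^s(Y,Y\setminus Y_1).$$
It is thus a sum of two classes, vanishing on $Y\setminus Y_0$ and on $Y\setminus Y_1$ respectively. Each of these two sets contains a whole end of $Y$, and restriction to an end is an isomorphism in cohomology. Both classes are therefore zero, which contradicts the nonvanishing of the Euler class. ∎
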